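# The $(4/3)^K$ Burn-in of Thompson Sampling for Conjunctive Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long combinatorial Thompson sampling (CTS) can fail to learn in the conjunctive cascading bandit. The learner lists any $K$ of $m$ base arms, is rewarded if all of them succeed, and observes outcomes up to the first failure. The reward does not depend on the order of the list, so an exact oracle may return any order. We construct an instance with $m=O(K^2)$ and gaps at least $1/2$ on which CTS with a fixed order earns nothing for $\Omega((4/3)^K)$ rounds with probability at least $1/2$, although the optimal list always succeeds. The base $4/3$ is exact: for every instance and every exact oracle, the regret is $\tilde O(\sqrt{mT}+\mathrm{poly}(m)(4/3)^K)$. The factor $(4/3)^K$ can also be replaced by $1/p^*$, where $p^*$ is the minimum triggering probability, but by no smaller power of it. It disappears if the oracle sorts the list by decreasing sample. We also find the exact base for every Beta$(\alpha,1)$ prior with integer $\alpha\ge1$.

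## 1 INTRODUCTION

In the multi-armed bandit, a learner repeatedly chooses among arms with unknown reward distributions and is judged by its regret against the best arm. Thompson sampling [2] plays the arm that is best under a draw from the posterior, and its regret is near-optimal [3].

In the combinatorial version, the learner selects a *super arm* made of several *base arms* and observes each of them. Wang and Chen [4] prove that CTS with an exact oracle has logarithmic regret, plus an additive *burn-in* term that is exponential in the size of the optimal super arm. Such a term is necessary in general [4], even for linear rewards, and it can be superexponential [5]. These lower bounds use feasible sets in which the optimal super arm is selected only when many samples are large at once. On a matroid, base arms can be exchanged one at a time, and for linear rewards the burn-in is polynomial [4, 6].

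With probabilistically triggered arms [7], a base arm may be observed with probability as small as $p^*$. Hüyük and Tekin [1] prove a logarithmic bound for CTS in this model. Both its leading term and its exponential burn-in scale with inverse triggering probabilities. They ask whether $1/p^*$ can be removed under the triggering probability modulated (TPM) smoothness condition, as it can for combinatorial UCB (CUCB) [8]. This has since been done for the Bayesian regret [9] and for the coefficient of $\log T$ [10]. The additive term in [10] still depends on $1/p^*$.

The experiments in [1] also contain a warning. In a conjunctive cascading bandit [11] where any $K$ base arms may be listed, CTS trails CUCB for the first 80 rounds. This problem satisfies TPM and its feasible sets are the bases of a uniform matroid. The known lower bounds therefore do not apply, and one might expect any such delay to be short.

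Other work on Thompson sampling with cascading feedback does not settle the question. Zhong et al. [12] analyze a Gaussian variant for the disjunctive reward. Sharon and Zhang [13] observe experimentally that CTS can fail for the conjunctive reward on a graph with edge-disjoint competing paths, which is not a matroid constraint.

In this work we show that the worst-case delay is $(4/3)^K$, up to polynomial factors. To our knowledge, this is the first exponential lower bound for CTS on a matroid with a reward for which selecting the largest samples is optimal. Its cause is probabilistic triggering. The optimal base arms can enter the list one at a time, but weaker arms in front of them prevent them from being observed. As a consequence, even under TPM and on a uniform matroid, the factor $1/p^*$ and the exponential term of [1] cannot both be removed.

Section 2 states the problem and Section 3 the algorithm. Section 4 gives the theorems and their proofs. Section 5 evaluates the lower bound numerically, and Section 6 concludes. The lemmas are proved in the supplemental document.

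## 2 PROBLEM FORMULATION

We use the single-user conjunctive problem of [1, Section 5]. There are $m$ base arms, and $1\le K<m$. In round $t$, arm $i$ has a Bernoulli outcome $X_i(t)$ with unknown mean $\mu_i$. Outcomes are independent across arms and rounds. A round proceeds as follows:

- The learner selects a super arm $S(t)$, which is an ordered list of $K$ distinct base arms.
- The listed arms are triggered in order, up to and including the first one with outcome $0$. The set of triggered arms is $S'(t)$.
- The learner observes the outcomes in $S'(t)$ and receives $\prod_{i\in S(t)}X_i(t)$.

We treat a list as a set when its order is irrelevant. The expected reward of a list $S$ and the triggering probability of $i\in S$ are
$$r(S)=\prod_{i\in S}\mu_i,\qquad p_i^S=\prod_{j\text{ before }i\text{ in }S}\mu_j .$$
Let $p^*$ be the smallest nonzero $p_i^S$. By telescoping, $|\prod_{i\in S}\mu_i-\prod_{i\in S}\mu'_i|\le\sum_{i\in S}p_i^S|\mu_i-\mu_i'|$. This is the TPM condition with constant $1$.

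Let $S^*$ be a set of $K$ arms with the largest means and let $r^*=r(S^*)$. We assume $r^*>0$, since otherwise there is no regret. Let $\Delta_S=r^*-r(S)$, and let $\Delta_{\min}$ be the smallest positive gap. The regret is
$$\mathrm{Reg}(T)=\mathbb E\Big[\sum_{t=1}^T\Delta_{S(t)}\Big].$$

## 3 THE LEARNING ALGORITHM

We study CTS with the prior Beta$(\alpha,1)$, where $\alpha\ge1$ is an integer. The algorithm of [1, 4] is the case $\alpha=1$.

**Algorithm 1: CTS.**

1. Set $a_i=\alpha$ and $b_i=1$ for every base arm $i$.
2. In each round $t=1,2,\ldots$:
   - Draw $\theta_i(t)\sim\mathrm{Beta}(a_i,b_i)$ independently for all $i$.
   - Play $S(t)=\mathrm{Oracle}(\boldsymbol\theta(t))$.
   - For each $i\in S'(t)$, add $X_i(t)$ to $a_i$ and $1-X_i(t)$ to $b_i$.

An *exact oracle* returns a list that maximizes $\prod_{i\in S}\theta_i(t)$. The samples are almost surely positive and distinct, so this list consists of the $K$ arms with the largest samples. Its order may depend on the samples, the past and internal randomness.

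The *fixed-order oracle* lists these arms by increasing index. It also describes a system in which the order of examination is imposed on the learner. The *sorted oracle* lists them by decreasing sample.

## 4 REGRET ANALYSIS

### 4.1 Main Theorems

Define
$$\kappa_\alpha=\Big(1-\max_{0\le w\le1}w^\alpha(1-w)\Big)^{-1}=\Big(1-\frac{\alpha^\alpha}{(\alpha+1)^{\alpha+1}}\Big)^{-1}.\tag{1}$$
Then $\kappa_\alpha\le\kappa_1=4/3$ and $\log\kappa_\alpha=\Theta(1/\alpha)$.

**Theorem 1.** *Let $K\ge4$ and $m=32K^2+K$. Give the first $32K^2$ arms mean $q$ and the last $K$ arms mean $1$. Run CTS with the fixed-order oracle. Suppose that either*

*(a) $q=\alpha/(\alpha+1)$ and $T\le\kappa_\alpha^K/12$, or*

*(b) $\alpha=1$, $q=1-K^{-1/2}$ and $T\le1/(121p^*)$.*

*Then, with probability at least $1/2$, CTS receives no reward in the first $T$ rounds. In particular, $\mathrm{Reg}(T)\ge T/2$.*

**Theorem 2.** *Let $\ell=\log(emT)$. For every instance and every $T\ge1$, CTS satisfies*
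$$\mathrm{Reg}(T)\le50\,\ell\sqrt{\alpha mT}+9000\,\alpha mK^6\ell^4\,\Gamma,\tag{2}$$
$$\mathrm{Reg}(T)\le\frac{2500\,\alpha m\ell^2}{\Delta_{\min}}+18000\,\alpha mK^6\ell^4\,\Gamma,\tag{3}$$
*where we may take*

*(i) $\Gamma=\kappa_\alpha^K$ for every exact oracle;*

*(ii) $\Gamma=1$ for the sorted oracle;*

*(iii) $\Gamma=1/p$ for an exact oracle under which, given the past and the samples, every listed arm is triggered with probability at least $p$.*

Case (iii) applies with $p=1/K$ to a uniformly random order. When all means are positive, it applies with $p=p^*$ to every exact oracle.

For $\alpha=1$, the instance in (a) has $\Delta_{\min}=1/2$. The instance in (b) has $\Delta_{\min}=K^{-1/2}$ and $1/p^*=q^{-(K-1)}\ge e^{(K-1)/\sqrt K}$. Now consider bounds of the form
$$\mathrm{poly}(m,1/\Delta_{\min},\log T)\cdot(\sqrt T+\Gamma)$$
that hold for all exact oracles and all instances with positive means. The two theorems show that:

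- $\Gamma=c^K$ is possible exactly when $c\ge4/3$.
- $\Gamma=(1/p^*)^c$ is possible exactly when $c\ge1$.

For general $\alpha$, the exact factor is $\kappa_\alpha^K=e^{\Theta(K/\alpha)}$. It is polynomial in $K$ exactly when $\alpha=\Omega(K/\log K)$. An optimistic prior is therefore a remedy when the order cannot be changed.

The instance in (a) with $\alpha=1$ is otherwise easy. CUCB has regret $O(K^3\log T)$ on it with the same oracle [8]. If all listed arms were observed, the matroid bound of [4] would give CTS regret $\mathrm{poly}(K)\log T$. Indeed, CTS would select the same sets as it does for the additive reward, and the additive gaps dominate ours.

### 4.2 Preliminaries for the Proofs

We write $\Pr_t$ and $\mathbb E_t$ for probability and expectation given everything before round $t$, and $z^+=\max\{z,0\}$. Let $N_i(t)$ be the number of observations of arm $i$ before round $t$.

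We realize the process by giving each arm an independent i.i.d. sequence of outcomes, whose next entry is revealed whenever the arm is triggered. Let $F_i^{(n)}$ be the posterior distribution function after the first $n$ entries, and let $F_{i,t}=F_i^{(N_i(t))}$. For $0<x<\mu_i$, define
$$V_i^{(n)}(x)=\Big(1-\frac{F_i^{(n)}(x)}{F_i^{(n)}(\mu_i)}\Big)^{-1},\qquad G_i^{(n)}(x)=\Big(1-\Big(1-\frac x{\mu_i}\Big)\frac{F_i^{(n)}(x)}{F_i^{(n)}(\mu_i)}\Big)^{-1}.$$
For $x\ge\mu_i$, put $G_i^{(n)}(x)=1$. The values at $n=N_i(t)$ are denoted by $V_{i,t}(x)$ and $G_{i,t}(x)$. Both are at least $1$. Since $F_i^{(n)}(\mu_i)\le1$,
$$1-F_i^{(n)}(x)\ge\frac1{V_i^{(n)}(x)},\qquad 1-F_i^{(n)}(x)\Big(1-\frac x{\mu_i}\Big)^+\ge\frac1{G_i^{(n)}(x)}.\tag{4}$$

Set $L=4\alpha\ell$ and $\gamma=1-1/(2K)$, so that $\gamma^K\ge1/2$. We measure errors by
$$h^2(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2,$$
which increases as $y$ moves away from $x$.

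Let $\lambda(t)$ be the $K$th largest sample. For a prefix $P$ of $S(t)$, define
$$r(P)=\prod_{j\in P}\mu_j,\qquad\bar r_t(P)=\prod_{j\in P}\max\{\mu_j,\theta_j(t)\}.$$
Every listed arm has a sample of at least $\lambda(t)$, and $|S(t)\setminus S^*|=|S^*\setminus S(t)|$. Hence
$$\bar r_t(S(t))\ge r^*\prod_{i\in S^*\setminus S(t)}\min\{1,\lambda(t)/\mu_i\}.\tag{5}$$

We use the events
$$\begin{aligned}
\mathcal A(t)&=\{\Delta_{S(t)}>0\},\\
\mathcal B(t)&=\{\exists i\in[m]:(N_i(t)+1)\,h^2(\mu_i,\theta_i(t))>L\},\\
\mathcal C(t)&=\{\exists i\in S^*:\theta_i(t)\le\lambda(t)\le\gamma\mu_i\},\\
\mathcal D(t)&=\{r(S(t))<r^*/8\}.
\end{aligned}$$
The progress made in round $t$ is measured by
$$I(t)=\sum_{j\in S(t)}\frac{p_j^{S(t)}}{N_j(t)+1},\qquad\Lambda(t)=I(t)+\mathbb I\{\mathcal B(t)\}.$$
Finally, $T_0=\sum_{t\le T}\Pr[\mathcal A(t)]$ is the expected number of suboptimal rounds.

### 4.3 Regret Decomposition

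Let $\mathcal G(t)=\neg\mathcal B(t)\wedge\neg\mathcal C(t)\wedge\neg\mathcal D(t)\wedge\mathcal A(t)$. Since $\Delta_S\le r^*\le1$, the regret is at most the sum of the following four terms:
$$\sum_{t=1}^T\Pr[\mathcal B(t)],\tag{6}$$
$$\sum_{t=1}^Tr^*\Pr[\neg\mathcal B(t)\wedge\neg\mathcal C(t)\wedge\mathcal D(t)],\tag{7}$$
$$\sum_{t=1}^T\mathbb E[\mathbb I\{\mathcal G(t)\}\Delta_{S(t)}],\tag{8}$$
$$\sum_{t=1}^Tr^*\Pr[\neg\mathcal B(t)\wedge\mathcal C(t)].\tag{9}$$
The $\sqrt T$ term comes from (8). The order of the list matters only in our bound on (9).

### 4.4 Facts and Lemmas

**Fact 1** (Ville's inequality). A nonnegative supermartingale with initial value $z_0$ ever reaches the level $z$ with probability at most $z_0/z$.

**Fact 2** (Chernoff bound). If $Y$ is a sum of independent Bernoulli variables with $\mathbb EY\ge\nu$, then $\Pr[Y\le(1-\delta)\nu]\le e^{-\delta^2\nu/2}$ for $\delta\in(0,1)$.

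The first two lemmas produce the constant $\kappa_\alpha$.

**Lemma 1.** *The sequences $V_i^{(n)}(x)$ and $G_i^{(n)}(x)$ are supermartingales in $n$, with*
$$V_i^{(0)}(x)\le\frac{\mu_i}{\mu_i-x},\qquad G_i^{(0)}(x)\le\kappa_\alpha .$$
*Any product of terms $V_{i,t}(x_i)$ or $G_{i,t}(x_i)$, with fixed arguments and at most one term per arm, is a supermartingale in $t$.*

**Lemma 2.** *Let $U\subset[m]$ with $|U|<K$. Fix distinct samples in $(0,1)$ for the arms outside $U$. Let the samples of the arms $i\in U$ be independent, with atomless distributions on $[0,1]$ and distribution functions $F_i$. Let $S$ be the set of the $K$ arms with the largest samples, and let $\lambda$ be the $K$th largest sample. For any $z_i\in(0,1]$,*
$$\mathbb E\prod_{i\in U\setminus S}\min\{1,\lambda/z_i\}\ \ge\ \frac1K\min_{0\le x\le1}\prod_{i\in U}\Big(1-F_i(x)(1-x/z_i)^+\Big).$$

**Lemma 3.** *For $t\le T$, $\Pr[\mathcal B(t)]\le T^{-2}$. Moreover,*
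$$\sum_{t=1}^T\mathbb E[I(t)]\le m\ell,\qquad\Pr\Big[\sum_{t=1}^T\mathbb E_t[\Lambda(t)]>5m\ell\Big]\le\frac2T.$$

**Lemma 4.** *On $\neg\mathcal B(t)$, every prefix $P$ of $S(t)$ satisfies*
$$\bar r_t(P)-r(P)\le2\sqrt{LI(t)},\qquad\bar r_t(P)\le2r(P)+2KL\,I(t).$$

**Lemma 5.** *For $0<x<\mu_i$ and $n\ge0$,*
$$\mathbb E\min\Big\{T,\frac1{1-F_i^{(n)}(x)}\Big\}\le2\ell+\frac{\ell^2}{(n+1)(1-x)}.$$

### 4.5 Main Proof of Theorem 1

Call the arms of mean $q$ *weak* and the others *strong*. In both cases $q\ge1/2$. Put
$$x=q-1/K>0,\qquad\beta=(1-x^\alpha(1-q))^K .$$
Since $x^\alpha(1-q)\le1/4$, we have $\beta\ge e^{-K}$.

We first show that enough weak arms always compete for the list. For a weak arm $j$, Lemma 1 gives $V_j^{(0)}(x)\le K$. By Fact 1 and (4), with probability at least $1/2$,
$$1-F_j^{(n)}(x)\ge\frac1{2K}\quad\text{for all }n\ge0 .$$
These events are independent across $j$, because each depends only on the outcome sequence of one arm. By Fact 2, at least $8K^2$ of them hold, except with probability $e^{-2K^2}$. In that case the event
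$$\mathcal H(t)=\Big\{\sum_{j\text{ weak}}(1-F_{j,t}(x))\ge4K\Big\}$$
holds for every $t$. Note that $\mathcal H(t)$ is determined before round $t$.

Let $\tau$ be the first round with reward $1$. Weak arms precede strong arms in the list, and strong arms never fail. Hence no strong arm is triggered before round $\tau$.

Condition on a history in which $\tau\ge t$ and $\mathcal H(t)$ holds. The strong arms still have their priors. The number $D$ of strong samples that are at most $x$ is therefore Binomial$(K,x^\alpha)$.

By Fact 2, at least $K$ weak samples exceed $x$, except with probability $e^{-9K/8}\le\beta$. When they do, those $D$ strong arms are left out, so the list contains at least $D$ weak arms. Thus
$$\Pr\nolimits_t[\tau=t]\le\beta+\mathbb E[q^D]=2\beta .$$
Summing over rounds gives $\Pr[\tau\le T]\le e^{-2K^2}+2T\beta\le3T\beta$. It remains to check that $T\le1/(6\beta)$.

In case (a), convexity gives $x^\alpha\ge q^\alpha-\alpha q^{\alpha-1}/K$. Also, $\alpha q^{\alpha-1}(1-q)=q^\alpha\le1/2$. Hence
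$$\beta\le\Big(\frac1{\kappa_\alpha}+\frac1{2K}\Big)^K\le e^{2/3}\kappa_\alpha^{-K}<2\kappa_\alpha^{-K}.$$

In case (b),
$$1-x(1-q)=q+(1-q)^2+\frac{1-q}K\le q+\frac3{2K}\le q\Big(1+\frac3K\Big).$$
Hence $\beta\le e^3q^K\le e^3p^*$, and $6e^3<121$.

In both cases $\Pr[\tau\le T]\le1/2$. The expected total reward is then at most $T/2$, while $r^*=1$. $\square$

### 4.6 Main Proof of Theorem 2

#### 4.6.1 Bounding (6) and (7)

By Lemma 3, (6) is at most $1$.

On $\neg\mathcal C(t)$, every $i\in S^*\setminus S(t)$ has $\lambda(t)>\gamma\mu_i$. Then (5) gives $\bar r_t(S(t))\ge r^*/2$. If $\neg\mathcal B(t)$ and $\mathcal D(t)$ also hold, Lemma 4 yields
$$r^*/2\le r^*/4+2KL\,I(t),$$
that is, $r^*\le8KL\,I(t)$. By Lemma 3, (7) is at most $32\alpha mK\ell^2$.

#### 4.6.2 Bounding (8)

For $i\in S^*$, let $c_i=r^*/\mu_i\le1$. On $\mathcal G(t)$, Lemma 4 and (5) give
$$\Delta_{S(t)}\le2\sqrt{LI(t)}+\sum_{i\in S^*\setminus S(t)}c_i(\mu_i-\lambda(t))^+ .$$
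By the Cauchy–Schwarz inequality and Lemma 3, the first term contributes at most $4\ell\sqrt{\alpha mT_0}$ to (8). The second contributes $\sum_{i\in S^*}\int_0^{\mu_i}C_i(x)\,dx$, where
$$C_i(x)=c_i\sum_{t=1}^T\Pr[\mathcal G(t),\ i\notin S(t),\ \lambda(t)\le x]\le c_iT_0 .\tag{10}$$

Fix $i\in S^*$ and $x\in(0,\mu_i)$. Among the arms other than $i$, let $\lambda_{-i}(t)$ be the $K$th largest sample. Let $R_i(t)$ be the product of the means of the $K-1$ such arms with the largest samples. Neither quantity depends on $\theta_i(t)$.

Suppose that the event in (10) occurs. Then $\lambda_{-i}(t)=\lambda(t)\le x$. Since $\theta_i(t)\le x$ and $\mathcal B(t)$ fails,
$$N_i(t)+1\le n_x:=L/h^2(\mu_i,x).$$
Let $j$ be the arm whose sample equals $\lambda(t)$. If $j\notin S^*$, then $\mu_j\le\mu_i$. If $j\in S^*$, then $\neg\mathcal C(t)$ gives $\mu_j<\lambda(t)/\gamma\le2\mu_i$. In either case, $\neg\mathcal D(t)$ gives $R_i(t)=r(S(t))/\mu_j\ge c_i/16$. Therefore
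$$C_i(x)\le16\sum_{t=1}^T\mathbb E\big[\mathbb I\{N_i(t)+1\le n_x\}\,e_t\big],\qquad e_t:=\mathbb E_t\big[R_i(t)\,\mathbb I\{\lambda_{-i}(t)\le x\}\big]\le1 .$$

If $\lambda_{-i}(t)\le x<\theta_i(t)$, then arm $i$ is listed. It is then triggered with probability at least $R_i(t)$, whatever the order. With $\pi_n=1-F_i^{(n)}(x)$, we obtain
$$\Pr\nolimits_t[i\in S'(t)]\ge\pi_ne_t\quad\text{on }\{N_i(t)=n\}.$$
At most one round has both $N_i(t)=n$ and $i\in S'(t)$. We use the last inequality when $\pi_n\ge1/T$, and $e_t\le1$ otherwise. This gives
$$\sum_{t=1}^T\mathbb E[\mathbb I\{N_i(t)=n\}\,e_t]\le\mathbb E\min\{T,1/\pi_n\}.$$

Write $\delta=\mu_i-x$ and $v_i=1-\mu_i$, so that $1-x=v_i+\delta$. Then
$$h^2(\mu_i,x)\ge(\sqrt{v_i+\delta}-\sqrt{v_i})^2\ge\frac{\delta^2}{4(v_i+\delta)}.$$
Summing Lemma 5 over $n+1\le\min\{n_x,T\}$ yields
$$C_i(x)\le32\ell n_x+\frac{16\ell^3}{1-x}\le\frac{512\alpha\ell^2v_i}{\delta^2}+\frac{528\alpha\ell^3}\delta .$$

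We combine this with (10). For $a,A\ge0$ and $B\ge1$,
$$\int_0^1\min\{a,A/\delta^2\}\,d\delta\le2\sqrt{aA},\qquad\int_0^1\min\{T,B/\delta\}\,d\delta\le B\ell .$$
Hence
$$\int_0^{\mu_i}C_i(x)\,dx\le46\,\ell\sqrt{\alpha c_iv_iT_0}+528\alpha\ell^4 .$$
The sum $\sum_{i\in S^*}c_iv_i$ is the probability that exactly one arm of $S^*$ fails, so $\sum_{i\in S^*}\sqrt{c_iv_i}\le\sqrt K$. We conclude that (8) is at most
$$50\,\ell\sqrt{\alpha mT_0}+528\alpha K\ell^4 .$$

#### 4.6.3 Bounding (9)

Let $J=\lceil2K\ell\rceil$. Then $2\le J\le3K\ell$ and $\gamma^J\le e^{-\ell}\le1/(2KT)$. For $k\in S^*$, define
$$M_k(t)=\begin{cases}\sum_{j=0}^{J-1}\prod_{i\in S^*\setminus\{k\}}G_{i,t}(\gamma^j)&\text{in case (i),}\\ \Gamma&\text{in cases (ii) and (iii),}\end{cases}$$
and
$$Z(t)=\sum_{k\in S^*}V_{k,t}(\gamma\mu_k)\,M_k(t).$$
By Lemma 1, $Z(t)$ is a supermartingale with $1\le Z(1)\le6K^3\ell\,\Gamma$. We will prove that
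$$r^*\Pr\nolimits_t[\neg\mathcal B(t)\wedge\mathcal C(t)]\le68K^3L\,Z(t)\,\mathbb E_t[\Lambda(t)].\tag{11}$$

**Listing an under-explored optimal arm.** Fix the history and drop $t$ from the samples and counts. Let
$$U=\{i\in S^*:(N_i+1)\,h^2(\mu_i,\gamma\mu_i)\le L\}.$$
On $\neg\mathcal B(t)$, every $i\in S^*\setminus U$ has $\theta_i>\gamma\mu_i$. An arm that witnesses $\mathcal C(t)$ must then belong to $U$. If $U$ is empty, (11) is trivial.

Otherwise, let $k$ be an arm of $U$ with the largest mean. Let $\mathcal Y$ be the event that

- $\theta_i>\gamma\mu_i$ for all $i\in S^*\setminus U$, and
- fewer than $K$ arms outside $U$ have a sample above $\gamma\mu_k$.

The event $\neg\mathcal B(t)\wedge\mathcal C(t)$ forces $\lambda\le\gamma\mu_k$, so it implies $\mathcal Y$. Moreover, $\mathcal Y$ depends only on the samples outside $U$. Put $\mathcal Y'=\mathcal Y\wedge\{\theta_k>\gamma\mu_k\}$. Independence and (4) give
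$$\Pr\nolimits_t[\neg\mathcal B(t)\wedge\mathcal C(t)]\le V_{k,t}(\gamma\mu_k)\Pr\nolimits_t[\mathcal Y'].$$
Thus (11) follows once we show that
$$r^*\Pr\nolimits_t[\mathcal Y']\le68K^3L\,M_k(t)\,\mathbb E_t[\Lambda(t)].\tag{12}$$

On $\mathcal Y'$, let $u$ be the arm of $U$ with the largest sample. Then $\theta_u>\gamma\mu_k$. Fewer than $K$ arms have a larger sample, so $u$ is listed. Since $u\in U$ and $h^2(\mu_u,\gamma\mu_u)\ge\mu_u(1-\sqrt\gamma)^2\ge\mu_u/(16K^2)$,
$$\mu_u\,p_u^{S(t)}\le16K^2L\,I(t).\tag{13}$$
A prefix $P$ that contains $u$ has $r(P)\le\mu_up_u^{S(t)}$. Using Lemma 4 on $\neg\mathcal B(t)$, and $\bar r_t(P)\le1$ on $\mathcal B(t)$, we get
$$\bar r_t(P)\le34K^2L\,\Lambda(t)\quad\text{on }\mathcal Y',\text{ for every prefix }P\ni u.\tag{14}$$

**Case (i).** Let $U'=U\setminus\{k\}$. On $\mathcal Y'$, an arm $i\in S^*\setminus U'$ that is not listed satisfies $\lambda\ge\theta_i>\gamma\mu_i$. By (5),
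$$\bar r_t(S(t))\ge\frac{r^*}2\prod_{i\in U'\setminus S(t)}\min\Big\{1,\frac\lambda{\gamma\mu_i}\Big\}.$$
The samples outside $U'$ determine $\mathcal Y'$. We condition on them and apply Lemma 2 to $U'$ with $z_i=\gamma\mu_i$. This gives
$$\mathbb E_t[\mathbb I\{\mathcal Y'\}\,\bar r_t(S(t))]\ge\frac{r^*\Pr_t[\mathcal Y']}{2K}\min_{0\le x\le1}\Phi(x),\tag{15}$$
where
$$\Phi(x)=\prod_{i\in U'}\Big(1-F_{i,t}(x)\Big(1-\frac x{\gamma\mu_i}\Big)^+\Big).$$

We claim that $\Phi(x)\ge1/M_k(t)$ for all $x$. First let $\gamma^{j+1}<x\le\gamma^j$ with $0\le j<J$. Then $F_{i,t}(x)\le F_{i,t}(\gamma^j)$ and $x/(\gamma\mu_i)\ge\gamma^j/\mu_i$. By (4), the $i$th factor is at least $1/G_{i,t}(\gamma^j)$, which proves the claim for such $x$.

Now let $x\le\gamma^J$. The posterior stochastically dominates Beta$(1,N_i+1)$, so $F_{i,t}(x)\le(N_i+1)x\le1/(2K)$. Then $\Phi(x)\ge1/2\ge1/M_k(t)$.

The claim, (14) and (15) give (12).

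**Case (ii).** On $\mathcal Y'$, let $P$ be the prefix that ends at $u$. It consists of all arms with a sample of at least $\theta_u$.

Every $i\in S^*\setminus P$ satisfies $\gamma\mu_i<\theta_u$. For $i\in U$, this holds because $\mu_i\le\mu_k$. For $i\notin U$, it holds because $\gamma\mu_i<\theta_i<\theta_u$. Matching the arms of $P\setminus S^*$ with distinct arms of $S^*\setminus P$ gives
$$\bar r_t(P)\ge\gamma^Kr^*\ge r^*/2 .$$
Now (14) gives (12).

**Case (iii).** The samples determine $\mathcal Y'$ and $u$, and $\mu_u\ge r^*$. Taking expectations in (13) gives $p\,r^*\Pr_t[\mathcal Y']\le16K^2L\,\mathbb E_t[I(t)]$, which implies (12).

**Summing over rounds.** Let $Z^*=\max_{t\le T}Z(t)$. The sum over $t$ of the left side of (11) never exceeds $T$. By Lemma 3, it is also at most $340mK^3L\ell\,Z^*$, except with probability $2/T$. By Fact 1,
$$\mathbb E\min\{T,Z^*\}\le1+Z(1)\log T\le\ell Z(1).$$
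Therefore (9) is at most
$$2+340mK^3L\ell^2Z(1)\le2+8160\,\alpha mK^6\ell^4\,\Gamma .$$

#### 4.6.4 Summing the Bounds

Since $\Gamma\ge1$, the four bounds give
$$\mathrm{Reg}(T)\le50\,\ell\sqrt{\alpha mT_0}+9000\,\alpha mK^6\ell^4\,\Gamma .$$
Using $T_0\le T$ gives (2). Using $T_0\le\mathrm{Reg}(T)/\Delta_{\min}$ instead, the first term is at most $\mathrm{Reg}(T)/2+1250\alpha m\ell^2/\Delta_{\min}$. This gives (3). $\square$

### 4.7 Differences from Earlier Analyses

The proofs in [1, 4] wait until the samples of a set of optimal arms are all within $\varepsilon$ of their means. For $\varepsilon$ of order $\Delta_{\min}/K^2$, this costs $(4/\varepsilon^2+1)^K$. We allow optimal arms to be underestimated, and charge only for the triggering probability lost through their replacements. Lemma 2 turns that loss into a product over arms, and Lemma 1 bounds the product under adaptive sampling.

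Several ingredients are adapted from earlier work.

- Charging an underestimate to a round in which the arm is observed, at the price of an inverse posterior tail, is due to Agrawal and Goyal [3]. See [4, 6] for multiple plays. Lemma 5 is a truncated counterpart of the estimate in [3].
- The use of prefixes and the telescoping in Lemma 4 follow [8, 11]. Its variance-sensitive Cauchy–Schwarz step follows [15, 16].
- Liu and Li [14] show that the reciprocal posterior mass of the true parameter is a martingale. Lemma 1 is a related statement for the posterior restricted to $[0,\mu_i]$. This restriction makes the initial value depend only on $x/\mu_i$, which is why the upper and lower bounds have the same base.

## 5 NUMERICAL ILLUSTRATION

The conjunctive experiment in [1] uses $10^6$ base arms, and CTS overtakes CUCB after 80 rounds. The table evaluates Theorem 1(a) for the same prior, $\alpha=1$, on instances with fewer arms. Its entries are computed from the theorem and are not simulation results.

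| $K$ | $m$ | Initial rounds without reward, with probability at least $1/2$ |
|---|---|---|
| 50 | 80,050 | more than $1.4\times10^5$ |
| 100 | 320,100 | more than $2.5\times10^{11}$ |
| 150 | 720,150 | more than $4.5\times10^{17}$ |

## 6 CONCLUSION

An exact oracle, TPM smoothness and a uniform matroid do not suffice to give CTS polynomial regret. In the conjunctive cascading bandit, its worst-case burn-in is $(4/3)^K$, and linear dependence on $1/p^*$ is also attained. Sorting the list, shuffling it, or using the prior Beta$(K,1)$ makes the burn-in polynomial.

Our bounds match only up to factors polynomial in $m$, $\alpha$ and $\log T$, which we have not optimized. In particular, for a fixed instance and $T\to\infty$, the bound of [10] is better than (3). The exact base for other matroids remains open.

## A SUPPLEMENTAL DOCUMENT

### A.1 Additional Facts

We write $f_{n,x}(s)=\binom nsx^s(1-x)^{n-s}$.

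**Fact 3.** For integers $0\le s\le n$,
$$\Pr[\mathrm{Beta}(s+1,n-s+1)>x]=\Pr[\mathrm{Binomial}(n+1,x)\le s].$$

**Fact 4.** The mass function of a sum of independent Bernoulli variables is log-concave and has no internal zeros. In particular, its maximizers form an interval of integers.

### A.2 Proof of Lemma 1

Fix an arm, drop its index, and let $0<x<\mu$. We have $V^{(n)}(x)=1+O_n$, where
$$O_n=\frac{F^{(n)}(x)}{F^{(n)}(\mu)-F^{(n)}(x)}.$$
Let $a$ and $b$ be the means of the current posterior conditioned on $[0,x]$ and on $(x,\mu]$, respectively. Then $0<a<b<\mu$.

By Bayes' rule, a success multiplies $O_n$ by $a/b$, and a failure multiplies it by $(1-a)/(1-b)$. The expected multiplier is
$$\mu\frac ab+(1-\mu)\frac{1-a}{1-b}=1-\frac{(b-a)(\mu-b)}{b(1-b)}\le1 .$$
So $V^{(n)}(x)$ is a supermartingale.

Put $w=x/\mu$. Then
$$G^{(n)}(x)=\frac{V^{(n)}(x)}{wV^{(n)}(x)+1-w}.$$
This is an increasing concave function of $V^{(n)}(x)$, so it is also a supermartingale. For $x\ge\mu$, it is the constant $1$.

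Since $F^{(0)}(x)/F^{(0)}(\mu)=w^\alpha$, the initial values satisfy
$$V^{(0)}(x)=\frac1{1-w^\alpha}\le\frac1{1-w},\qquad G^{(0)}(x)=\frac1{1-w^\alpha(1-w)}\le\kappa_\alpha .$$

For the last statement, reveal the outcomes of a round one at a time. The next arm to be observed is determined before its outcome is seen, and that outcome is a fresh Bernoulli draw. It changes at most one factor of the product, and does not increase that factor in conditional expectation. A round has at most $K$ such steps, so the product is a supermartingale in $t$. $\square$

### A.3 Proof of Lemma 2

Let $n=|U|$ and $w_i(x)=\min\{1,x/z_i\}$. Let $D_x=\{i\in U:\theta_i\le x\}$, and define
$$a_d(x)=\mathbb E\Big[\mathbb I\{|D_x|=d\}\prod_{i\in D_x}w_i(x)\Big],\qquad0\le d\le n.$$
By independence,
$$\sum_da_d(x)s^d=\prod_{i\in U}\big(1-F_i(x)+F_i(x)w_i(x)s\big).$$
At $s=1$ this equals $\Phi(x):=\prod_{i\in U}(1-F_i(x)(1-x/z_i)^+)$, which is positive. So $a_d(x)/\Phi(x)$ is the mass function of a sum of independent Bernoulli variables.

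By Fact 4, the set $\mathcal M(x)$ of its maximizers is an interval of integers. Each $a_d$ is continuous, so each set $\{x:d\in\mathcal M(x)\}$ is closed. Also $\mathcal M(0)=\{0\}$ and $\mathcal M(1)=\{n\}$.

Let $y_1>\dots>y_{m-n}$ be the fixed samples, and put $y_0=1$ and $y_{m-n+1}=0$. Define
$$\mathcal J(x)=\{n-K+k:\ 0\le k\le m-n,\ y_{k+1}\le x\le y_k\}.$$
This is also a nonempty interval of integers, and each set $\{x:d\in\mathcal J(x)\}$ is closed. We have $\mathcal J(0)=\{m-K\}$ and $\mathcal J(1)=\{n-K\}$.

The two sets
$$\{x:\min\mathcal M(x)\le\max\mathcal J(x)\},\qquad\{x:\max\mathcal M(x)\ge\min\mathcal J(x)\}$$
are closed and cover $[0,1]$. The first contains $0$ and the second contains $1$. Since $[0,1]$ is connected, they share a point $x$. At this point the integer intervals $\mathcal M(x)$ and $\mathcal J(x)$ intersect. Let $d=n-K+k$ be a common element.

On the event $|D_x|=d$, exactly $K-k$ arms of $U$ have a sample above $x$. Together with the arms whose samples are $y_1,\ldots,y_k$, they form $K$ arms with samples of at least $x$. All other samples are at most $x$. As samples are almost surely distinct, these $K$ arms are $S$.

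On this event, therefore, $U\setminus S=D_x$ and $\lambda\ge x$. It follows that
$$\mathbb E\prod_{i\in U\setminus S}\min\{1,\lambda/z_i\}\ge a_d(x)\ge\frac{\Phi(x)}{n+1}\ge\frac{\Phi(x)}K.\qquad\square$$

### A.4 Proof of Lemma 3

After $s$ successes in $n$ observations, the posterior density at $x$ is
$$\frac{(n+\alpha)!\,s!}{n!\,(s+\alpha-1)!}\,x^{\alpha-1}f_{n,x}(s)\le\alpha\binom{n+\alpha}\alpha f_{n,x}(s)\le\alpha(n+1)^\alpha f_{n,x}(s).$$
Moreover,
$$\sum_sf_{n,\mu_i}(s)f_{n,x}(s)\le\Big(\sum_s\sqrt{f_{n,\mu_i}(s)f_{n,x}(s)}\Big)^2=\Big(1-\frac{h^2(\mu_i,x)}2\Big)^{2n}\le e^{-nh^2(\mu_i,x)}.$$
Let $n<T$. Since $h^2\le2$, the expected posterior mass of $\{x:(n+1)h^2(\mu_i,x)>L\}$ after $n$ observations is at most $\alpha T^\alpha e^{2-L}$. Summing over $i$ and over the possible values of $N_i(t)$ gives
$$\Pr[\mathcal B(t)]\le\alpha e^2mT^{\alpha+1}(emT)^{-4\alpha}\le T^{-2}.$$

Next, let $\hat I(t)=\sum_{j\in S'(t)}1/(N_j(t)+1)\in[0,K]$. Then $\mathbb E_t[\hat I(t)]=\mathbb E_t[I(t)]$. On every sample path,
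$$\sum_{t\le T}\hat I(t)\le m(1+\log T)\le m\ell .$$
This proves the second claim.

Since $e^{-z}\le1-z/2$ on $[0,1]$, the process
$$\exp\Big(\frac1K\sum_{s\le t}\big(\tfrac12\mathbb E_s[\hat I(s)]-\hat I(s)\big)\Big)$$
is a supermartingale with initial value $1$. By Fact 1, except with probability $1/T$,
$$\sum_{t\le T}\mathbb E_t[I(t)]\le2m\ell+2K\log T\le4m\ell .$$
By Markov's inequality, $\sum_{t\le T}\Pr_t[\mathcal B(t)]\le1$, except with probability $1/T$. Adding the two bounds proves the last claim. $\square$

### A.5 Proof of Lemma 4

Write $p_j=p_j^{S(t)}$, $\bar\theta_j=\max\{\mu_j,\theta_j(t)\}$ and $h_j=h(\mu_j,\bar\theta_j)$. On $\neg\mathcal B(t)$, we have $\sum_{j\in P}p_jh_j^2\le LI(t)$. Also,
$$\bar\theta_j-\mu_j=(1-\mu_j)-(1-\bar\theta_j)\le2h_j\sqrt{1-\mu_j}.$$
Telescoping and the Cauchy–Schwarz inequality give
$$\bar r_t(P)-r(P)\le\sum_{j\in P}p_j(\bar\theta_j-\mu_j)\le2\Big(\sum_{j\in P}p_j(1-\mu_j)\Big)^{1/2}\sqrt{LI(t)}.$$
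The sum in parentheses equals $1-r(P)\le1$. This proves the first inequality.

Telescoping the square roots instead gives
$$\sqrt{\bar r_t(P)}-\sqrt{r(P)}\le\sum_{j\in P}\sqrt{p_j}\,h_j\le\sqrt{KL\,I(t)}.$$
The second inequality follows from $(a+b)^2\le2a^2+2b^2$. $\square$

### A.6 Proof of Lemma 5

Let $\psi(s)=\Pr[\mathrm{Binomial}(n+1,x)\le s]$, $\phi(s)=\min\{T,1/\psi(s)\}$ and $\nu=(n+1)(1-x)$.

After $s$ successes, the posterior stochastically dominates Beta$(s+1,n-s+1)$. By Fact 3, $1-F_i^{(n)}(x)\ge\psi(s)$. Since $\phi$ is nonincreasing and $x<\mu_i$, the expectation in the lemma is at most
$$\sum_{s=0}^nf_{n,x}(s)\phi(s)=\sum_{s=0}^{n+1}f_{n+1,x}(s)\,\phi(s)\,\frac{n+1-s}\nu .$$

For $Y\sim\mathrm{Binomial}(n+1,1-x)$, Markov's inequality applied to $e^Y$ gives
$$\psi(s)=\Pr[Y\ge n+1-s]\le e^{(e-1)\nu-(n+1-s)}.$$
Hence $n+1-s\le2\nu+\log(1/\psi(s))$. The sum above is therefore at most $\mathbb E[g(\psi(\sigma))]$, where $\sigma\sim\mathrm{Binomial}(n+1,x)$ and
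$$g(z)=\min\{T,1/z\}\Big(2+\frac{\log(1/z)}\nu\Big).$$
The function $g$ is nonincreasing, and $\Pr[\psi(\sigma)\le z]\le z$ for all $z\in[0,1]$. It follows that
$$\mathbb E[g(\psi(\sigma))]\le\int_0^1g(z)\,dz=2(1+\log T)+\frac{1+\log T+\frac12\log^2T}\nu\le2\ell+\frac{\ell^2}\nu.\qquad\square$$
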